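# Exponentially slow mixing in mean and variance joint models for bounded integer-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu & Yuan (2024) introduced the mean and variance joint (MVJ) model for counts in $\{0,\dots,d\}$ and gave conditions for its ergodicity. We determine how far this result can be made quantitative for autoregressions of order $p$. The conditional variance of the model jumps when the conditional mean crosses 1. Suppose that the dispersion law has full support and that the ratio of the two one-sided variances exceeds an explicit constant $J_*\approx29.2$. We construct models with an exactly linear mean and an arbitrarily small sum of absolute coefficients whose mixing time is exponential in $p$. No linear model with such a dispersion law is slower, apart from the constant in the exponent. With nonnegative coefficients we obtain the lower bound $\exp(c_1p/\log p)$. The cause is a pair of long-lived phases with different variances, which the autocorrelations do not reveal. For the model with minimal conditional variance we find a sharp threshold. The mixing time is $O(p\log p)$ when the absolute coefficients, multiplied by the slope of the link, sum to at most a constant below one. It can reach $\exp(c_1p/\log^2p)$ for every constant above one.

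**Keywords:** Bounded integer-valued time series, Conditional variance, Ergodicity, Lower bound, Metastability, Mixing time.

## 1 Introduction

Models for bounded counts are usually built around an autoregression for the conditional mean. McKenzie (1985) used binomial thinning, Ristić et al. (2016) used a conditional binomial law, and Weiß & Jahn (2022) added a soft-clipping link to allow negative coefficients. Inference in these models rests on ergodicity, and the strength of the serial dependence is commonly judged from the coefficients $\phi_1,\dots,\phi_p$ or the autocorrelation function (ACF).

This practice is justified when the conditional law increases stochastically with its mean. The condition $\sum_j|\phi_j|<1$ then makes a coupling contract; see Doukhan & Wintenberger (2008) for the contraction method and Aknouche & Francq (2021) for stochastically ordered count models. If the sum stays below a fixed constant less than one, a bounded autoregression of this type forgets its initial state in $O(p\log p)$ steps.

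Liu & Yuan (2024) proposed the MVJ model, which uses the random rounding of Liu & Yuan (2013) to model the variance along with the mean. A dispersion variable $r\in[0,1]$, with unspecified law $F$ and moments $\vartheta_i=E(r^i)$, moves the variance between its smallest and largest possible values. At mean $\mu\in(0,d)$, with $k=\lfloor\mu\rfloor$, their formula (2.10) gives the variance

$$
V(\mu)=(\mu-k)(k+1-\mu)+\vartheta_1\{(\mu-k)(d-k-1)+k(k+1-\mu)\}+\vartheta_2k(d-k-1).\tag{1.1}
$$

Their Proposition 3.1 gives conditions under which time averages converge from every initial state. Their Proposition 3.2 gives an ARMA autocorrelation structure on a region where the mean is linear. One might hope that convergence takes place on the time scale of that ACF. The following proposition shows why the argument based on stochastic order is not available.

**Proposition 1.1** (The jump of the variance) *Let $d\ge3$. Then*

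$$
v_1:=V(1-)=(d-1)\vartheta_1,\qquad v_0:=V(1)=\vartheta_1+(d-2)\vartheta_2,
$$

*so that $v_1-v_0=(d-2)E\{r(1-r)\}$. The MVJ law increases stochastically with $\mu$ if and only if $F$ is concentrated on $\{0,1\}$.*

We show that a large jump changes the answer. Suppose that $F$ has full support and $v_1/v_0>J_*\approx29.2$. Then the largest mixing time among linear MVJ models of order $p$ is $e^{\Theta(p)}$, even if $\sum_j|\phi_j|$ is required to be arbitrarily small. With nonnegative coefficients it is at least $\exp(c_1p/\log p)$. After $F$ is given a suitable atom at zero, the same delays occur in the stationary process. For $r\equiv0$, where the contraction method does apply, we show that its coefficient condition is sharp.

Slow mixing caused by two stable phases is classical in statistical mechanics; see Levin et al. (2010). Bramson & Kalikow (1993) produced two phases in a binary chain of infinite order through a nonlinear conditional mean. In those examples the phases have different means, which a contracting linear mean excludes. Our phases differ in variance. The Gaussian recursion that describes them is of the kind used for random networks since Amari (1972). Avelin (2026) studies absorption in rounded systems with random Gaussian weight matrices. Here there is a single scalar autoregression with fixed coefficients. We know of no earlier superpolynomial lower bound for a count model with a linear mean and $\sum_j|\phi_j|$ bounded away from one.

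Section 2 recalls the model and gives three elementary upper bounds. Section 3 states the lower bounds, and Section 4 discusses their scope. All proofs are in Section S1 of the Supplementary Material below.

## 2 The MVJ$(p,0)$ model and its mixing time

### 2.1 The model

Let $r\sim F$ and let $U_1,U_2$ be uniform on $[0,1)$, all independent. For $\mu\in(0,d)$ and $k=\lfloor\mu\rfloor$, put

$$
\kappa_1=\lfloor(1-r)k+U_1\rfloor,\qquad \kappa_2=\lfloor(1-r)(k+1)+rd+U_2\rfloor .
$$

Given these, let $D=\kappa_2$ with probability $(\mu-\kappa_1)/(\kappa_2-\kappa_1)$, and $D=\kappa_1$ otherwise. The law $Q_F(\mu,\cdot)$ of $D$ has mean $\mu$ and variance (1.1).

We use the clipped-Laplace link with its default scale $\sigma=1$. With $s=d/(d+2\log2)$, it is

$$
\mathrm{CL}(y)=\begin{cases}-s\log(1-e^y/2),&y<0,\\ s(y+\log2),&0\le y\le d,\\ d-\mathrm{CL}(d-y),&y>d.\end{cases}
$$

It is increasing and $s$-Lipschitz, with values in $(0,d)$. The MVJ$(p,0)$ model with parameter $\theta=(c,\phi_1,\dots,\phi_p)$ is

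$$
D_t\mid D_{t-1},D_{t-2},\ldots\sim Q_F(\mu_t,\cdot),\qquad \mu_t=\mathrm{CL}(\xi_t),\qquad \xi_t=c+\sum_{j=1}^p\phi_jD_{t-j}.\tag{2.1}
$$

Liu & Yuan (2024) work with the parameter spaces

$$
\Theta_0=\Big\{\theta:\sum_j|\phi_j|<1\Big\},\qquad \Theta_1=\Big\{\theta:\ c,\phi_j\ge0,\ c+\sum_j\phi_j<1\Big\}.
$$

We call $\theta$ *linear* if $\xi_t\in[0,d]$ for all possible values of the past counts. Every $\theta\in\Theta_1$ is linear.

### 2.2 The mixing time

The vector $\boldsymbol Y_t=(D_t,\dots,D_{t-p+1})$ is a Markov chain on $\{0,\dots,d\}^p$. Let $P$ be its transition matrix, and define

$$
\tau=\min\Big\{t:\ \max_{\boldsymbol y,\boldsymbol y'}\|P^t(\boldsymbol y,\cdot)-P^t(\boldsymbol y',\cdot)\|_{TV}\le\tfrac12\Big\}.
$$

The maximum in this definition is nonincreasing in $t$.

**Proposition 2.1** (Upper bounds)

1. *If $\theta$ is linear and $s\sum_j|\phi_j|\le\lambda<1$, the ACF of any nondegenerate stationary solution satisfies $|\rho_h|\le\lambda^{\lceil h/p\rceil}$ for $h\ge1$.*
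2. *If $F$ is concentrated on $\{0,1\}$ and $s\sum_j|\phi_j|\le\lambda$ with $0<\lambda<1$, then $\tau\le p\lceil\log(2pd)/\log(1/\lambda)\rceil$.*
3. *If $1$ belongs to the support of $F$ and $\theta$ is linear, then $\tau\le e^{Cp}$, where $C$ depends only on $d$ and $F$.*

## 3 Lower bounds

Let $\Phi$ be the standard normal distribution function. For $\vartheta_1>0$, define

$$
J=\frac{v_1}{v_0}=\frac{(d-1)\vartheta_1}{\vartheta_1+(d-2)\vartheta_2},\qquad J_*=1+\Big\{\tfrac{\sqrt3}{2}\Phi'(\sqrt3)-\Phi(-\sqrt3)\Big\}^{-1}\approx29.2 .
$$

Let $S_T^2=T^{-1}\sum_{t=1}^T(D_t-\bar D_T)^2$ be the sample variance.

### 3.1 Models with a linear mean

**Theorem 3.1** *Suppose that $F$ has support $[0,1]$ and $J>J_*$. There are constants $c_1>0$ and $v_L<v_H$, depending only on $d$ and $F$, with the following property. For every $\lambda\in(0,1/(5d)]$ and all sufficiently large $p$, there is a parameter of each of the two kinds*

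- *(a) $\theta\in\Theta_0$ is linear and $\sum_j|\phi_j|=\lambda$; here put $N=\exp(c_1p)$;*
- *(b) $\theta\in\Theta_1$ and $\sum_j\phi_j\le\lambda$; here put $N=\exp(c_1p/\log p)$;*

*such that:*

1. *The chain $(\boldsymbol Y_t)$ is irreducible and aperiodic, and $|\rho_h|\le\lambda^{\lceil h/p\rceil}$ for all $h\ge1$.*
2. *$\tau\ge N$.*
3. *There are initial states $\boldsymbol y_L,\boldsymbol y_H$ such that, for every $T$ with $p^2\le T\le N$,*
$$
\mathbb P_{\boldsymbol y_L}(S_T^2\le v_L)\ge0.99\qquad\text{and}\qquad\mathbb P_{\boldsymbol y_H}(S_T^2\ge v_H)\ge0.99 .
$$

By Proposition 2.1(3), the bound for kind (a) is optimal up to the constant in the exponent. The bound for kind (b) is optimal up to a factor $O(\log p)$ in the exponent.

**Remark 3.1** If $F$ is the Beta$(1,d)$ law, then $J=(d-1)(d+2)/(3d-2)$, which exceeds $J_*$ for $d\ge90$. For every $d\ge31$, the Beta$(1,\beta)$ law satisfies the assumptions when $\beta$ is large, because $J\to d-1$ as $\beta\to\infty$.

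**Remark 3.2** In the construction, $\mu_t$ fluctuates around a level slightly above 1. If past counts have a small variance, $\mu_t$ seldom falls below 1, and the variance stays small. If they have a large variance, $\mu_t$ falls below 1 more often, and the variance stays large. The proofs of statements 2 and 3 use only the range, mean and variance of $Q_F(\mu,\cdot)$. They therefore hold for every family of laws on $\{0,\dots,d\}$ with mean $\mu$ and variance (1.1).

### 3.2 The stationary process

The delay is not caused only by an unlikely initial state. For a stationary process, let $\alpha(T)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma(D_t:t\le0)$ and $B\in\sigma(D_t:t\ge T)$. It never exceeds $1/4$. Let $F_u=uF+(1-u)\delta_0$, where $\delta_0$ is the point mass at zero. The laws $F_u$, $0<u\le1$, all have the same ratio $J$.

**Theorem 3.2** *Under the assumptions of Theorem 3.1, there are positive constants $c_1,c_2,u_0$, depending only on $d$ and $F$, with the following property. Fix $\lambda\in(0,1/(5d)]$ and either of the kinds (a) and (b). For all sufficiently large $p$, there are a parameter $\theta$ of that kind and a number $u\in[u_0,1]$ such that the model with dispersion law $F_u$ satisfies statement 1 of Theorem 3.1, and its stationary solution satisfies*

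$$
\alpha(T)\ge\tfrac15\qquad\text{and}\qquad\operatorname{var}(S_T^2)\ge c_2\qquad\text{for }p^2\le T\le N .
$$

### 3.3 The model with minimal variance

For $r\equiv0$, the count $D_t$ is a random rounding of $\mu_t$, and $V$ is continuous. The next theorem shows that the condition $\lambda<1$ in Proposition 2.1(2) cannot be relaxed to any larger constant. This remains so when the autoregressive polynomial is uniformly close to 1 on the unit disc.

**Theorem 3.3** *Let $d\ge2$, $r\equiv0$, $\lambda>1$ and $0<\epsilon_0\le1/2$. There is $c_1>0$ such that, for all sufficiently large $p$, some $\theta$ satisfies*

$$
s\sum_j|\phi_j|\le\lambda,\qquad\max_{|z|\le1}\Big|\sum_j\phi_jz^j\Big|\le\epsilon_0,\qquad\exp(c_1p/\log^2p)\le\tau<\infty .
$$

*The bounds on $\tau$ also hold throughout a neighbourhood of $\theta$.*

**Remark 3.3** At this $\theta$, the invariant law is the point mass at $(1,\dots,1)$. Rounding errors reproduce and occasionally cancel, much as in the branching annihilating random walk of Bramson & Gray (1985), and they take a long time to die out. Since $\sum_j\phi_j^+\le(\lambda/s+\epsilon_0)/2$, the example satisfies the root condition in Proposition 3.1 of Liu & Yuan (2024) whenever $\lambda<s(2-\epsilon_0)$.

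## 4 Discussion

The ergodic theorem for MVJ models cannot be supplemented by a mixing bound that is polynomial in the order and valid for all dispersion laws. This is so even on $\Theta_1$, with nearly uncorrelated observations. A user who needs such a bound can restrict $F$ to $\{0,1\}$. At each mean, this subfamily still covers the whole range of possible variances, and Proposition 2.1(2) applies to it.

Our results are asymptotic in $p$, and the examples have conditional means close to an integer. We do not claim that $J>J_*$ is necessary. In particular, Theorems 3.1 and 3.2 do not cover the simulation design of Liu & Yuan (2024), where $J\approx1.45$. It also remains open whether the factor $\log p$ for kind (b) can be removed.

## Supplementary Material

## S1 Proofs

We use three standard inequalities for independent random variables $W_1,\dots,W_\ell$. In them, $C_0$ is an absolute constant.

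- **Berry–Esseen** (Feller, 1971, Section XVI.5). If the $W_i$ are centred and their sum has variance $v$, then
$$\sup_z\Big|\mathbb P\Big(\sum_i W_i\le z\Big)-\Phi(z/\sqrt v)\Big|\le C_0v^{-3/2}\sum_i E|W_i|^3.$$
- **Convex concentration** (Talagrand, 1995; Ledoux, 2001, Corollary 4.10 and Proposition 1.8). If $W_i\in[0,d]$ and $h$ is convex and $L$-Lipschitz for the Euclidean norm, then
$$\mathbb P(|h(W)-Eh(W)|>y)\le C_0\exp\{-y^2/(C_0d^2L^2)\}.$$
- **Bounded differences** (McDiarmid, 1989). If changing one variable changes $h$ by at most $L$, then
$$\mathbb P(|h(W)-Eh(W)|>y)\le2\exp\{-2y^2/(\ell L^2)\}.$$

### S1.1 Proofs of Propositions 1.1 and 2.1

**Proof of Proposition 1.1.** The values $v_1$ and $v_0$ follow from (1.1) with $k=0$ and $k=1$. If the family is stochastically increasing, the quantile coupling gives $E|D-D'|=|\mu-\mu'|$. Then $E(D^2)$ is Lipschitz in $\mu$, so $v_1=v_0$ and $r\in\{0,1\}$ almost surely.

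Conversely, let $U$ be uniform on $[0,1)$. For $r=0$, $D$ has the law of $\lfloor\mu+U\rfloor$. For $r=1$, it has the law of $d\,1(U<\mu/d)$. Both are nondecreasing in $\mu$. ∎

**Proof of Proposition 2.1.** (1) The Yule–Walker equations read $\rho_h=s\sum_j\phi_j\rho_{h-j}$ for $h\ge1$. The bound follows by induction on $\lceil h/p\rceil$.

(2) Run two copies of the chain with the monotone coupling just described. Then

$$
E|D_t-D_t'|=E|\mu_t-\mu_t'|\le s\sum_j|\phi_j|\,E|D_{t-j}-D'_{t-j}|,
$$

so $E|D_t-D_t'|\le d\lambda^{\lceil t/p\rceil}$. Hence $\mathbb P(\boldsymbol Y_{kp}\ne\boldsymbol Y'_{kp})\le pd\lambda^k$.

(3) For linear $\theta$ we have $\mu_t\le d-s\log2$. Given $r>1-1/(2d)$, the event $(\kappa_1,\kappa_2)=(0,d)$ has probability at least $1/4$. Thus

$$
Q_F(\mu_t,0)\ge q:=\mathbb P\{r>1-1/(2d)\}\,\frac{s\log2}{4d}>0 .
$$

From any state, the zero state is reached in $p$ steps with probability at least $q^p$. The distance in the definition of $\tau$ is therefore at most $(1-q^p)^k$ at time $kp$, and $\tau\le p\lceil q^{-p}\rceil$. ∎

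### S1.2 The weights

Let $n$ be the power of two with $p/6<n\le p/3$, and let $\Lambda=\{p-n+1,\dots,p\}$. Only lags in $\Lambda$ will be used. All intervals below are intervals of integers.

This choice has the following consequence. Let $I$ be an interval of at most $n$ points, and let $\mathcal G_I$ be generated by the counts before the interval $I-\Lambda$. That interval has fewer than $2n$ points, and every lag exceeds $2n$. So the means $\mu_t$, $t\in I-\Lambda$, are $\mathcal G_I$-measurable, and

$$
\text{given }\mathcal G_I,\text{ the counts }D_t,\ t\in I-\Lambda,\text{ are independent with laws }Q_F(\mu_t,\cdot).\tag{S1}
$$

For $w=(w_j)_{j\in\Lambda}$, write $\|w\|_*=\max_\omega|\sum_jw_je^{ij\omega}|$. By Parseval's identity, for every interval $I$ and real sequence $(y_t)$,

$$
\sum_{t\in I}\Big(\sum_jw_jy_{t-j}\Big)^2\le\|w\|_*^2\sum_{t\in I-\Lambda}y_t^2.\tag{S2}
$$

Call $w$ *$\delta$-spread* if

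$$
\sum_jw_j^2=1,\qquad\max_j|w_j|\le\delta,\qquad\|(w_j^2-1/n)_{j\in\Lambda}\|_*\le\delta .
$$

Such a vector has $\|w\|_*\ge1$.

Both parts of the next lemma are standard. Part (a) is the Rudin–Shapiro construction (Rudin, 1959). Part (b) is the usual argument for random Cayley graphs; compare Alon & Roichman (1994).

**Lemma S1** *Fix $\delta>0$. For all large $p$:*

*(a) There is a $\delta$-spread vector with $w_j=\pm n^{-1/2}$ and $\|w\|_*\le\sqrt2$.*

*(b) There are a set $S\subset\Lambda$ of $m=\lceil C_\delta\log p\rceil$ points, with $p\in S$, and signs $\varsigma_j$, $j\in S$, such that $m^{-1/2}1_S$ is $\delta$-spread and $\|\varsigma1_S\|_*\le\delta m$.*

**Proof.** (a) Start with $A_0=B_0=1$, and set $A_{k+1}=A_k+z^{2^k}B_k$ and $B_{k+1}=A_k-z^{2^k}B_k$. The polynomial $A_k$ has $2^k$ coefficients, all $\pm1$. On the unit circle, $|A_k|^2+|B_k|^2=2^{k+1}$. Take the coefficients of $n^{-1/2}A_k$, where $2^k=n$.

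(b) Draw $j_1,\dots,j_m$ uniformly from $\Lambda$, with independent fair signs. Consider the functions

$$
\frac1m\sum_le^{ij_l\omega}-\frac1n\sum_{j\in\Lambda}e^{ij\omega}\qquad\text{and}\qquad\frac1m\sum_l\pm e^{ij_l\omega}.
$$

Apply the bounded differences inequality to their real and imaginary parts. At a fixed $\omega$, each function exceeds $\delta/4$ in modulus with probability at most $4e^{-m\delta^2/64}$. Both functions are $2p$-Lipschitz. For large $C_\delta$, a union bound over a grid of mesh $\delta/(8p)$ shows that, with probability tending to one, both are at most $\delta/2$ in modulus everywhere.

The $j_l$ are distinct with probability at least $1-m^2/n$. If none equals $p$, replace one by $p$. This changes each function by at most $2/m$. ∎

### S1.3 The fraction of high-variance times

In Sections S1.3–S1.5 we assume $J>J_*$. Since $J<d-1$, this forces $d\ge31$. Fix $\gamma>0$ and a $\delta$-spread vector $w$, and put $K=\|w\|_*$. Choose $\epsilon>0$ such that

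$$
\epsilon\Big(\gamma+d\sum_j|w_j|\Big)\le\frac14,\qquad\epsilon K^2\le\delta.\tag{S3}
$$

Let $\phi_j=\epsilon w_j/s$ for $j\in\Lambda$, let $\phi_j=0$ otherwise, and let $c=(1+\epsilon\gamma-\epsilon\sum_jw_j)/s-\log2$. By (S3), $s(\xi_t+\log2)$ always lies in $[3/4,5/4]$. Hence $0<\xi_t<1$, the parameter is linear, and

$$
\mu_t=1+\epsilon(\gamma+Z_t),\qquad Z_t=\sum_{j\in\Lambda}w_j(D_{t-j}-1).\tag{S4}
$$

Evaluating $\xi_t$ at the all-zero and all-one states gives $c>0$ and $c+\sum_j\phi_j<1$. Thus $\theta\in\Theta_1$ if $w\ge0$.

We use three versions of the process:

- In the *low start*, $\mu_t=1$ for all $t\le0$.
- In the *high start*, $\mu_t=1-\epsilon$ for all $t\le0$.
- In the *stationary version*, (S4) holds for all $t\in\mathbb Z$.

In both starts, the counts $D_t$, $t\le0$, are independent with laws $Q_F(\mu_t,\cdot)$, and (S4) holds for $t\ge1$. Define

$$
H_t=1(\mu_t<1),\qquad x_t=\frac1n\sum_{j\in\Lambda}H_{t-j},
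$$

$$
v(x)=v_0+(v_1-v_0)x,\qquad f(x)=\Phi\big(-\gamma/\sqrt{v(x)}\big).
$$

**Lemma S2** *For every $\eta>0$ there are positive constants $\delta,c_3,C$, depending only on $d$, $\gamma$, $\eta$ and a positive lower bound for $v_0$, such that the following holds. Let $w$ be $\delta$-spread and let (S3) hold. Let $I$ be an interval of at most $n$ points, contained in $[1,\infty)$ in the case of the two starts. Then*

$$
\mathbb P\Big\{\Big|\sum_{t\in I}\big(H_t-f(x_t)\big)\Big|>\eta n\Big\}\le C\exp(-c_3n/K^2).
$$

**Proof.** In Steps 1–3, $C$ depends only on $d$, $\gamma$ and the lower bound for $v_0$.

*Step 1: the means stay close to 1.* By (S2), the sum of $Z_t^2$ over an interval of at most $2n$ points is at most $3nK^2d^2$. Hence, on every path,

$$
\sum_{t\in I'}(\mu_t-1)^2\le C\epsilon^2K^2n\quad\text{for every interval $I'$ of at most $2n$ points.}\tag{S5}
$$

Since $|\mu_t-1|\le1/4$, formula (1.1) gives

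$$
|V(\mu_t)-v(H_t)|\le d|\mu_t-1|,\qquad V(\mu_t)\ge\tfrac34v_0.\tag{S6}
$$

*Step 2: the conditional moments of $Z_t$.* Condition on $\mathcal G_I$. This fixes $x_t$ for $t\in I$. By (S1), $Z_t$ has conditional mean $\nu_t=\sum_jw_j(\mu_{t-j}-1)$ and conditional variance $\sigma_t^2=\sum_jw_j^2V(\mu_{t-j})\ge3v_0/4$. Moreover,

$$
\sigma_t^2-v(x_t)=\sum_jw_j^2\{V(\mu_{t-j})-v(H_{t-j})\}+(v_1-v_0)\sum_j\Big(w_j^2-\frac1n\Big)H_{t-j}.
$$

Apply (S2) to $\nu_t$ and to both sums on the right. Using (S3), (S5), (S6) and $\|(w_j^2)\|_*=1$, we get

$$
\sum_{t\in I}\nu_t^2\le C\epsilon^2K^4n\le C\delta^2n,\qquad\sum_{t\in I}\{\sigma_t^2-v(x_t)\}^2\le C\delta^2n.\tag{S7}
$$

*Step 3: normal approximation.* Each centred summand of $Z_t$ is at most $\delta d$ in modulus. The Berry–Esseen error is therefore at most $C_0\delta d/\sigma_t\le C\delta$. The map $(\nu,v)\mapsto\Phi((z-\nu)/\sqrt v)$ is Lipschitz on $v\ge3v_0/4$, uniformly in $z$. By (S7) and the Cauchy–Schwarz inequality,

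$$
\sum_{t\in I}\sup_z\Big|\mathbb P(Z_t\le z\mid\mathcal G_I)-\Phi\big(z/\sqrt{v(x_t)}\big)\Big|\le C\delta n.\tag{S8}
$$

For $\beta>0$, define the ramp

$$
g_y(z)=\frac{(y+\beta-z)^+-(y-z)^+}{\beta}=\frac1\beta\int_y^{y+\beta}1(z\le y')\,dy'.
$$

Since $H_t=1(Z_t<-\gamma)$, we have

$$
g_{-\gamma-\beta}(Z_t)\le H_t\le g_{-\gamma}(Z_t).
$$

For either of these two ramps $g$, (S8) gives

$$
\sum_{t\in I}\big|E\{g(Z_t)\mid\mathcal G_I\}-f(x_t)\big|\le C(\delta+\beta)n .
$$

Choose $\delta$ and $\beta$ so that the right side is at most $\eta n/2$.

*Step 4: concentration.* For fixed $y$, the sum $\sum_{t\in I}(y-Z_t)^+$ is a convex function of $(D_t)_{t\in I-\Lambda}$. By (S2) and the Cauchy–Schwarz inequality, it is $K\sqrt n$-Lipschitz. By (S1) and convex concentration, it differs from its conditional mean by more than $\beta\eta n/4$ with probability at most

$$
C_0\exp\{-\beta^2\eta^2n/(16C_0d^2K^2)\}.
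$$

Use this for $y=-\gamma-\beta$, $-\gamma$ and $-\gamma+\beta$. Outside the three exceptional events, both ramp sums lie within $\eta n/2$ of their conditional means. They then lie within $\eta n$ of $\sum_{t\in I}f(x_t)$, and $\sum_{t\in I}H_t$ lies between them. ∎

The next lemma locates the phases. Note that $f$ is increasing on $[0,1]$, with $0<f<1/2$.

**Lemma S3** *For $0<x<1/2$, let $G(x)=\{\Phi^{-1}(x)\}^2\{1+(J-1)x\}$. Then $f(x)-x$ has the sign of $G(x)-\gamma^2/v_0$. If $J>J_*$, there are $0<a<b<1/2$ such that $G$ decreases strictly from $\infty$ on $(0,a]$, increases strictly on $[a,b]$, and decreases strictly to $0$ on $[b,1/2)$.*

**Proof.** Write $x=\Phi(-z)$ with $z>0$. Then $f(x)-x$ has the sign of $z^2v(x)-\gamma^2$, which proves the first statement. Next,

$$
\frac{d}{dz}G(\Phi(-z))=2z\{1-(J-1)q(z)\},\qquad q(z)=\tfrac12z\Phi'(z)-\Phi(-z).
$$

Here $q'(z)=\Phi'(z)(3-z^2)/2$. So $q$ increases from $-1/2$ to $q(\sqrt3)=1/(J_*-1)$ and then decreases to $0$. For $J>J_*$, the displayed derivative is therefore positive, then negative, then positive. ∎

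### S1.4 Proof of Theorem 3.1

*Choice of parameters.* Choose $\gamma$ with $G(a)<\gamma^2/v_0<G(b)$. By Lemma S3, there is $\eta>0$ with

$$
f(a)+\eta\le a,\qquad f(b)-\eta\ge b.
$$

Take $\delta$ from Lemma S2.

- For kind (a), take $w$ from Lemma S1(a) and $\epsilon=s\lambda/\sqrt n$. Then $\sum_j|\phi_j|=\lambda$ and $K^2\le2$.
- For kind (b), take $w=m^{-1/2}1_S$ from Lemma S1(b) and $\epsilon=\delta/m$. Then $\sum_j\phi_j=\delta/(s\sqrt m)\to0$ and $K^2=m$.

In both cases (S3) holds for large $p$, and $\epsilon K\to0$. Choose $c_1$ so that $N\le\exp\{c_3n/(2K^2)\}$.

*Statement 1.* Let $\mu\in[3/4,5/4]$. Since $F$ has full support, $(\kappa_1,\kappa_2)=(0,j)$ has positive probability for every integer $j$ with $\mu<j\le d$. If $\mu\ge1$, then $\kappa_1=1$ also has positive probability. Hence $Q_F(\mu,\cdot)$ charges every point of $\{0,\dots,d\}$, and all entries of $P^p$ are positive. The ACF bound is Proposition 2.1(1).

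*Statement 2.* Let $I_t=(t-\Lambda)\cap[1,\infty)$. For either start, let $\Omega$ be the event that

$$
\Big|\sum_{i\in I_t}(H_i-f(x_i))\Big|\le\eta n\qquad\text{for all }1\le t\le N+p+1 .
$$

By Lemma S2 and a union bound, $\mathbb P(\Omega)\to1$ as $p\to\infty$.

Under the high start, $H_t=x_t=1$ for $t\le0$. If $x_i\ge b$ for all $i<t$, then on $\Omega$

$$
nx_t\ge(n-|I_t|)+|I_t|f(b)-\eta n\ge n\{f(b)-\eta\}\ge nb .
$$

By induction, $x_t\ge b$ for all $t\le N+p+1$. Under the low start, $H_t=x_t=0$ for $t\le0$. The same induction gives $nx_t\le|I_t|f(a)+\eta n\le na$ on $\Omega$.

For each start, the values $H_t$, $t\le0$, are constants, so $\Omega$ is determined by the path $(\boldsymbol Y_t)_{t\ge0}$. Averaging over $\boldsymbol Y_0$ gives fixed states $\boldsymbol y_H$ and $\boldsymbol y_L$ from which the respective events have probability $1-o(1)$.

For $t\ge0$, the variable $x_{t+p+1}=n^{-1}\sum_{i=1}^nH_{t+i}$ is a function of $\boldsymbol Y_t$, and it is the same function for both starts. At $t=\lfloor N\rfloor$, it is at least $b$ from $\boldsymbol y_H$ and at most $a$ from $\boldsymbol y_L$, each with probability $1-o(1)$. The total variation distance at that time is therefore $1-o(1)$, and $\tau\ge N$.

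*Statement 3.* Given the past, $D_t-1$ and $(D_t-1)^2$ have means $\mu_t-1$ and $V(\mu_t)+(\mu_t-1)^2$. The corresponding martingale differences are bounded, so their averages are $O(T^{-1/2})$ in $L^2$. By (S5), $T^{-1}\sum_{t=1}^T|\mu_t-1|\le C\epsilon K$ for $T\ge p$.

Let $\bar x_T=T^{-1}\sum_{t=1}^Tx_t$. It differs from $T^{-1}\sum_{t=1}^TH_t$ by at most $p/T$. With (S6), we obtain, for every initial state and every $T\ge p^2$,

$$
\|S_T^2-v(\bar x_T)\|_{L^2}\le C(\epsilon K+1/p)=o(1).\tag{S9}
$$

On the events above, $\bar x_T\le a$ or $\bar x_T\ge b$, respectively. Any constants with $v(a)<v_L<v_H<v(b)$ therefore satisfy statement 3. ∎

### S1.5 Proof of Theorem 3.2

Replacing $F$ by $F_u$ multiplies $v_0$ and $v_1$ by $u$ and leaves $G$ unchanged. Write $f_u$ for the resulting function $f$. With $v_0$ still referring to $F$, choose $\gamma$ and $0<u_0<u_*<1$ such that

$$
\frac{\gamma^2}{v_0}<G(a)<\frac{\gamma^2}{u_*v_0}<G(b)<\frac{\gamma^2}{u_0v_0}.
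$$

Below we fix constants $k$ and $\eta$, independent of $p$, that serve in both cases of the proof. Given these, choose $w$, $\epsilon$ and $c_1$ as in Section S1.4. Lemma S2 and (S9) hold uniformly in $u\in[u_0,1]$, and $\theta$ does not depend on $u$. Statement 1 of Theorem 3.1 holds because $F_u$ has full support.

Let $\mathbb P_u$ be the stationary law. Let $\Omega$ be the event that

$$
\Big|x_t-\frac1n\sum_{j\in\Lambda}f_u(x_{t-j})\Big|\le\eta\qquad\text{for all }-kp<t\le N':=N+3p.\tag{S10}
$$

By Lemma S2, $\mathbb P_u(\Omega)\to1$ uniformly in $u$. Define

$$
A_t=\{x_i\ge b\text{ for }t-p<i\le t\},\qquad B_t=\{x_i\le a\text{ for }t-p<i\le t\}.
$$

These events depend only on the counts $D_i$ with $t-3p<i\le t$. The transition matrix is irreducible and affine in $u$, so their probabilities are continuous in $u$. Since $A_0$ and $B_0$ are disjoint, one of them has probability at most $1/2$ at $u=u_*$.

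**Case 1: $\mathbb P_{u_*}(A_0)\le1/2$.** Let $u\in[u_*,1]$. By Lemma S3, $f_u$ has exactly one fixed point $y_u$ in $[b,1]$. It is continuous in $u$, and $y_u\ge y_{u_*}=b+2\zeta$ for some $\zeta>0$.

The iterates of $f_u$ from $b$ and from $1$ converge monotonically to $y_u$. By Dini's theorem, the convergence is uniform in $u$. At $u=1$ there is no other fixed point in $[0,1]$, so the iterates from $0$ also converge to $y_1$.

Put $\zeta'=\zeta^2/24$, and extend $f_u$ by constants outside $[0,1]$. Choose $k$ large and then $\eta$ small so that, for all $u\in[u_*,1]$,

$$
f_u(b)-\eta\ge b,\qquad(f_u-\eta)^{\circ k}(b)\ge y_u-\zeta',\qquad(f_u+\eta)^{\circ k}(1)\le y_u+\zeta',
$$

and also $(f_1-\eta)^{\circ k}(0)\ge b$.

Work on $\Omega$. For $t\ge-kp$, (S10) turns a bound $x_i\ge y$ on $(t-p,N']$ into the bound $x_i\ge f_u(y)-\eta$ on $(t,N']$. Upper bounds behave in the same way. Iterating these implications, and using the induction of Section S1.4 for (ii), we obtain:

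- (i) $x_t\le y_u+\zeta'$ for $-p<t\le N'$.
- (ii) For $0\le t\le t'\le N'$, the event $A_t$ implies $A_{t'}$.
- (iii) The event $A_0$ implies $x_t\ge y_u-\zeta'$ for $kp<t\le N'$.
- (iv) If $u=1$, then $A_0$ occurs.

By (iv), $\mathbb P_1(A_0)\to1$. For large $p$, the intermediate value theorem gives $u\in[u_*,1]$ with $\mathbb P_u(A_0)=1/2$. Fix this $u$, and let $p^2\le T\le N$. By (ii) and stationarity,

$$
\alpha(T)\ge\mathbb P_u(A_0\cap A_{T+3p})-\tfrac14\ge\tfrac14-o(1).
$$

It remains to bound the variance. On $A_0\cap\Omega$, (iii) gives

$$
\bar x_T\ge y_u-\zeta'-o(1).
$$

On $A_T^c\cap\Omega$, (ii) shows that every block of $p$ consecutive times in $[1,T]$ contains a time with $x_t<b$. Since $|x_{t+1}-x_t|\le1/n$, the block contains at least $\zeta n\ge\zeta p/6$ times with $x_t\le b+\zeta\le y_u-\zeta$. Together with (i), this gives

$$
\bar x_T\le y_u+\zeta'-\zeta^2/6+o(1).
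$$

Both events have probability $1/2-o(1)$, and the two bounds are $\zeta^2/12-o(1)$ apart. Hence $\operatorname{var}(\bar x_T)\ge\zeta^4/576-o(1)$. By (S9),

$$
\operatorname{var}(S_T^2)\ge u_0^2(v_1-v_0)^2\zeta^4/576-o(1).
$$

**Case 2: $\mathbb P_{u_*}(B_0)\le1/2$.** Let $u\in[u_0,u_*]$. Now $f_u$ has exactly one fixed point $y_u$ in $[0,a]$, and $y_u\le y_{u_*}=a-2\zeta$ for some $\zeta>0$. The iterates from $0$ and from $a$ converge monotonically to $y_u$. At $u=u_0$, so do the iterates from $1$. The argument of Case 1 applies with $B_t$, $a$ and $u=u_0$ in place of $A_t$, $b$ and $u=1$, and with upper and lower bounds on $x_t$ exchanged.

Each case requires only that $k$ be large and that $\eta$ then be small. One choice therefore serves both. ∎

### S1.6 Proof of Theorem 3.3

*Choice of parameters.* Put $\lambda_0=(1+\lambda)/2$, and now let $f(x)=(1-e^{-2\lambda_0x})/2$. Since $f'(0)=\lambda_0>1$, there are $b\in(0,1)$ and $\eta>0$ with $f(b)-\eta\ge b$.

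Take $S$, $m$ and $\varsigma$ from Lemma S1(b), with $\delta$ so small that $\lambda\delta\le s\epsilon_0$ and $\sqrt2\lambda_0\delta\le\eta/2$. Let $M=\lceil m/\lambda\rceil$. For large $p$ we have $\lambda_0\le m/M\le\lambda$. Define $\theta$ by

$$
\xi_t=\frac1s-\log2+\frac{Z_t}{sM},\qquad Z_t=\sum_{j\in S}\varsigma_j(D_{t-j}-1).
$$

Both conditions on the coefficients hold, the second by the maximum principle.

Redefine $H_t=1\{\operatorname{dist}(\mu_t,\mathbb Z)\ge1/M\}$, and let $x_t=n^{-1}\sum_{j\in\Lambda}H_{t-j}$ as before. If $\xi_t\in[0,d]$, then $\mu_t=1+Z_t/M$. Otherwise $\mu_t$ lies in a compact subset of $(0,1)\cup(d-1,d)$ that does not depend on $p$, because $\xi_t$ is bounded. Hence, for large $p$,

$$
H_t=1\quad\text{whenever $M$ does not divide $Z_t$.}\tag{S11}
$$

*Lower bound.* Start with $\mu_t=1/2$ and independent counts for all $t\le0$. Let $I\subset[1,\infty)$ be an interval of at most $n$ points, and condition on $\mathcal G_I$. By (S1), the variables $D_i-\lfloor\mu_i\rfloor$, $i\in I-\Lambda$, are independent Bernoulli variables.

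If $H_i=1$, the success probability lies in $[1/M,1-1/M]$. Such a variable can be generated by tossing a fair coin with probability $2/M$ and another suitable coin otherwise. If at least one term of $Z_t$ uses its fair coin, then, given everything except that toss, $Z_t$ is uniform on two consecutive integers. At most one of them is divisible by $M$. With $\tilde x_t=m^{-1}\sum_{j\in S}H_{t-j}$, (S11) gives

$$
\mathbb P(H_t=1\mid\mathcal G_I)\ge\tfrac12\big\{1-(1-2/M)^{m\tilde x_t}\big\}\ge f(\tilde x_t),\qquad t\in I .
$$

By (S2), $\sum_{t\in I}(\tilde x_t-x_t)^2\le2\delta^2n$. Since $f$ is $\lambda_0$-Lipschitz, the conditional mean of $\sum_{t\in I}H_t$ is at least $\sum_{t\in I}f(x_t)-\eta n/2$. The sum depends on fewer than $2n$ counts, and each count affects at most $m$ of its terms. By the bounded differences inequality,

$$
\mathbb P\Big\{\sum_{t\in I}\big(H_t-f(x_t)\big)<-\eta n\Big\}\le2\exp\{-\eta^2n/(4m^2)\}.
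$$

Let $N=\exp\{\eta^2n/(8m^2)\}$. The induction for the high start in Section S1.4 shows that $x_t\ge b$ for all $t\le N+p+1$, with probability $1-o(1)$. From the all-one state, on the other hand, $\mu_t=D_t=1$ and $H_t=0$ for all $t\ge1$. Since $x_{t+p+1}$ is a function of $\boldsymbol Y_t$, the distance in the definition of $\tau$ is $1-o(1)$ at time $\lfloor N\rfloor$. Thus $\tau\ge N\ge\exp(c_1p/\log^2p)$.

*Finiteness.* We use the classical small-gain argument for rounding toward a fixed point. At every step, rounding $\mu_t$ toward 1 has positive probability. Along the path that always does so, $|D_t-1|\le|\mu_t-1|\le|Z_t|/M$. Since $\|\varsigma1_S\|_*/M\le1/2$, (S2) gives

$$
\sum_{t=1}^T(D_t-1)^2\le\frac14\Big\{pd^2+\sum_{t=1}^T(D_t-1)^2\Big\}\qquad\text{for all }T .
$$

Only finitely many counts on this path differ from 1. So the absorbing all-one state is accessible from every state. The distance in the definition of $\tau$ therefore tends to zero, and $\tau<\infty$.

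Finally, for $r\equiv0$ the matrix $P$ is continuous in $\theta$. The distance is strictly above $1/2$ at time $\lfloor N\rfloor$ and strictly below $1/2$ at some later time. Both inequalities persist in a neighbourhood of $\theta$. ∎
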